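# Random-weight particle filtering without positive weights

Claude

*Autonomous unpublished manuscript*

**Summary.** Unbiased estimators of the weights in a particle filter can be negative. Fearnhead, Papaspiliopoulos, Roberts and Stuart dealt with this by simulating until all $N$ weights are non-negative. We ask whether positivity is needed at all, and show that it is not for strongly mixing models whose random weights have bounded variance. We keep the signs and give some particles two parents, whose contributions can cancel. For stationary ergodic data, a non-linear Lyapunov exponent $\chi$ gives a sharp threshold. If $\chi<0$, the error is of order $N^{-1/2}$ in probability, uniformly in time. If $\chi>0$, which is the case for single parents whenever negative weights occur, the filter breaks down after $\log(N)/2\chi$ steps. A self-tuning version, which uses neither stationarity nor the values of any bounds, is accurate uniformly in time, estimates the likelihood without bias and has bounded expected cost per particle. We apply it to a class of diffusions with a periodic hidden component, observed at high frequency.

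*Keywords*: Cancellation; Diffusions; Lyapunov exponent; Negative importance weights; Poisson estimator; Sign problem

## 1. Introduction

This paper studies particle filters whose weights take both signs. Under the usual strong mixing condition, we show that such a filter can be run indefinitely at bounded cost per particle, and we determine how much cancellation between the signs this requires.

In a random-weight particle filter (RWPF) each intractable weight is replaced by an unbiased estimator (Rousset and Doucet, 2006; Fearnhead *et al.*, 2008). For diffusions the Poisson estimator then removes time discretization error, but it can be negative. No algorithm converts arbitrary signed unbiased estimators into non-negative unbiased ones (Jacob and Thiery, 2015).

Three responses have been proposed when bounds on the estimator are unavailable. Fearnhead *et al.* (2010) added further copies of all $N$ weights until every sum is non-negative, and appealed to Wald's identity. Under a uniform exponential moment condition this takes $O\{\log(N)\}$ rounds. It also introduces an unknown constant, which obstructs likelihood estimation (Jin *et al.*, 2022). Secondly, negative weights can be set to 0; Jin *et al.* (2022) showed how to make the resulting bias small. Thirdly, as they also noted, one can resample by absolute value and carry the signs along. This is unbiased, but the average sign decays exponentially in time.

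The first two responses take it that a stable filter needs positive weights. We ask whether this is so. The third suggests that it is, since no fixed amount of replication stops the decay. However, replication always joins a particle to the *same* parent. We show that the outcome changes when a proportion $\theta$ of the particles have two independently chosen parents.

There are two main results, both for strongly mixing models and weights of bounded variance. Theorem 2 identifies, for stationary ergodic data, the threshold between stability and breakdown, together with the time at which breakdown occurs. The critical value of $\theta$ is proportional, up to constants, to the rate at which the ordinary filter loses its sign. Theorem 3 shows that the tuning can be left to the algorithm. The resulting filter has the standard guarantees of a filter with positive weights (Del Moral, 2004; Cérou *et al.*, 2011), with the time uniform error bound holding in probability. Compared with the Wald filter, it needs no moments beyond the second, it has no unknown constant and its cost per particle does not grow with $N$. The last difference can be large: in the diffusion example of Section 4.2 the Wald rule needs at least $N^{1-\delta}$ rounds for every $\delta>0$.

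The ingredients of the algorithm are not new. Weights that average over several parents appear, for positive weights, in Lin *et al.* (2005) and Klaas *et al.* (2005); see also Crucinio and Johansen (2023). Olsson and Westerborn (2017) found a contrast between one and two backward draws in smoothing. Cancellation of signed particles is long established in physics (Arnow *et al.*, 1982; Booth *et al.*, 2009), where Spencer *et al.* (2012) explained its effect as a competition between two growth rates. Closest to our problem is Belanger *et al.* (2021), who studied an analogue of the Poisson estimator in neutron transport, modelled cancellation by an operator acting on the deterministic equations and showed numerically that it restores convergence. The restoration of a noisy sign by combining inputs goes back to von Neumann (1956); see also Makur *et al.* (2020). Our contribution is the threshold, and the analysis of the finite particle system over an unbounded horizon.

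Section 2 defines the filter and Section 3 states the main results. Section 4 gives two examples, and Section 5 discusses limitations. The proofs are in the appendices.

## 2. Filtering with signed weights

Let $\nu$ be a probability measure on a Polish space. We identify a function with the measure that has it as $\nu$-density. The data enter through positive functions $Q_i(x,x')$, and we write
$$\mu Q_i(x')=\int\mu(\mathrm dx)\,Q_i(x,x'),\qquad Q_if(x)=\int Q_i(x,x')f(x')\,\nu(\mathrm dx').$$
Starting from a probability measure $\gamma_0=\pi_0$, set $\gamma_i=\gamma_{i-1}Q_i$ and $\pi_i=\gamma_i/\gamma_i(1)$. When $Q_i(x,x')$ is the joint density of the new state and the new data, $\pi_i$ is the filtering distribution and $\gamma_i(1)$ is the likelihood.

We cannot evaluate $Q_i(x,x')$, but we can simulate independent copies of a real random variable $\mathcal W_i(x,x')$ with that mean. Particles are moved with a proposal density $q_i(x,\cdot)$.

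*Condition 1.* There are positive constants $a$, $b$ and $q_-$ such that, for all $i$, $x$ and $x'$,
$$Q_i(x,x')\ge a,\qquad E\{\mathcal W_i(x,x')^2\}\le b^2,\qquad q_i(x,x')\ge q_-.$$

In particular $a\le Q_i\le b$, which is the usual strong mixing condition. Multiplying $\mathcal W_i$ by a positive factor that depends only on $i$ and the data does not alter the filter, so the condition need only hold after such a rescaling.

### 2.1. A two-parent random-weight particle filter

Draw $x_0^{(1)},\dots,x_0^{(N)}$ independently from $\pi_0$ and give them weight 1. At time $i\ge1$ choose $\theta_i\in[0,1]$ and an integer $k_i\ge1$, possibly by using the earlier output. Then do the following independently for $j=1,\dots,N$.

*Step 1*: set $M=2$ with probability $\theta_i$, and $M=1$ otherwise. Draw $M$ parents independently from the particles at time $i-1$, with probabilities proportional to their absolute weights. Let $\tilde x_l$ be the position of parent $l$ and $\varepsilon_l$ the sign of its weight.

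*Step 2*: draw $x_i^{(j)}$ from the density $M^{-1}\sum_l q_i(\tilde x_l,\cdot)$.

*Step 3*: for each $l$ let $\overline{\mathcal W}_l$ be the average of $k_i$ new copies of $\mathcal W_i(\tilde x_l,x_i^{(j)})$, and set
$$w_i^{(j)}=\sum_{l}\varepsilon_l\overline{\mathcal W}_l\Big/\sum_{l}q_i(\tilde x_l,x_i^{(j)}).$$

Put $m_i=N^{-1}\sum_j|w_i^{(j)}|$. If $m_i=0$, keep this value but reset the weights to 1. Define
$$\alpha_i=\frac{\sum_j|w_i^{(j)}|\,\delta_{x_i^{(j)}}}{\sum_j|w_i^{(j)}|},\qquad \mu_i=\frac{\sum_jw_i^{(j)}\delta_{x_i^{(j)}}}{\sum_j|w_i^{(j)}|},\qquad \sigma_i=\mu_i(1).$$
We call $\sigma_i$ the *average sign*. The estimates of $\pi_i$ and $\gamma_i$ are $\pi_i^N=\mu_i/\sigma_i$ and $\gamma_i^N=m_1\cdots m_i\,\mu_i$. The choice $\theta_i=0$ gives the ordinary RWPF with signs carried along.

### 2.2. One step of the filter

For given $\theta$ and $k$, let $\overline{\mathcal W}$ be the average of $k$ copies of $\mathcal W_i(x,x')$. For $u>0$ put
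$$G_i(x,x',u)=P(|\overline{\mathcal W}|>u),\qquad D_i(x,x',u)=P(\overline{\mathcal W}>u)-P(\overline{\mathcal W}<-u).$$
For a finite positive measure $\alpha$ define
$$F_i(\alpha)(x')=\int_0^\infty\left[\alpha\{G_i(\cdot,x',u)\}-\frac{\theta}{2\alpha(1)}\,\alpha\{G_i(\cdot,x',u)\}^2\right]\mathrm du.\tag{1}$$

**Theorem 1.** Assume condition 1 and fix the data. Given the past, the pairs $(x_i^{(j)},w_i^{(j)})$, before any reset, are independent copies of a pair $(x,w)$ which satisfies, for bounded $f$,
$$E\{wf(x)\}=\mu_{i-1}(Q_if),\qquad E\{|w|f(x)\}=\nu(\beta_if),\qquad E(w^2)\le b^2/q_-.$$
Here, with $(\theta,k)=(\theta_i,k_i)$,
$$\beta_i(x')=F_i(\alpha_{i-1})(x')+\frac\theta2\int_0^\infty\mu_{i-1}\{D_i(\cdot,x',u)\}^2\,\mathrm du,\tag{2}$$
and $a/2\le\beta_i\le b$. In particular $E\{\gamma_t^N(f)\}=\gamma_t(f)$ for all $t$ and $N$.

Appendix A contains the proof.

When the two signs are nearly balanced, the last term in equation (2) is small. The absolute mass then evolves by $F_i$, whereas the signed mass always evolves by $Q_i$. The average sign should therefore recover precisely when $F_i$ grows more slowly than $Q_i$. Although $F_i$ is non-linear, it preserves the order of measures, and this gives it a well-defined growth rate.

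## 3. Behaviour over long times

For a function $f$ with $|f|\le1$, write $\mathcal E_t=|\pi_t^N(f)-\pi_t(f)|$, with $\mathcal E_t=\infty$ if $\sigma_t=0$.

### 3.1. The threshold

In this subsection $(\theta_i,k_i)=(\theta,k)$ is fixed, and probabilities refer to both the data and the algorithm.

*Condition 2.* The data form a stationary ergodic sequence indexed by $\mathbb Z$, the laws of the variables $\mathcal W_i(x,x')$ are a fixed measurable function of the data shifted by $i$, and the constants in condition 1 are non-random.

For $s\le t$, let $\Phi_{s,t}(\alpha)$ be the total mass of $F_t\circ\dots\circ F_{s+1}(\alpha)$. Put
$$Q_{s,t}=Q_{s+1}\cdots Q_t,\qquad z_{s,t}=\nu(Q_{s,t}1),\qquad L_{s,t}=\log\{\Phi_{s,t}(\nu)/z_{s,t}\}.$$

**Proposition 1.** Assume conditions 1 and 2.

(a) As $t\to\infty$, both $L_{0,t}/t$ and $L_{-t,0}/t$ converge almost surely to a constant $\chi=\chi(\theta,k)$.

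(b) If $\theta<\theta'$, then $\dfrac{a^2}{4b^2}(\theta'-\theta)\le\chi(\theta,k)-\chi(\theta',k)\le\theta'-\theta$.

(c) We have $0\le\chi(0,k)\le b^2/(2ka^2)$. If $\mathcal W_1(x,x')<0$ with positive probability when the data are random and $(x,x')\sim\nu\otimes\nu$, then $\chi(0,k)>0$ for every $k$.

This is proved in Appendix A. The exponent $\chi$ does not depend on the proposal densities.

**Theorem 2.** Assume conditions 1 and 2.

(a) If $\chi<0$, then
$$\lim_{R\to\infty}\ \limsup_{N\to\infty}\ \sup_{t\ge0}P(N^{1/2}\mathcal E_t>R)=0.$$

(b) Suppose that $\chi>0$. Put $t_N=\log(N)/2\chi$ and let $0<\eta<1$. Then, for each $\delta>0$,
$$\lim_{N\to\infty}\ \sup_{t\le(1-\eta)t_N}P(\mathcal E_t>\delta)=0.$$

(c) In the setting of part (b), if $f$ is not $\nu$-almost everywhere constant, then
$$\lim_{\delta\to0}\ \limsup_{N\to\infty}\ \sup_{t\ge(1+\eta)t_N}P(\mathcal E_t\le\delta)=0.$$

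The proof is given in Appendices B and C.

Suppose that negative weights occur, in the sense of proposition 1(c). With one parent the filter then breaks down for every fixed $k$. With two it is stable as soon as $k\theta>2(b/a)^4$. If $\chi(1,k)<0$, there is a unique critical proportion $\theta_c$, and
$$\chi(0,k)\le\theta_c\le4(b/a)^2\chi(0,k).$$
Thus few second parents are needed when there is little negative weight.

For finite $N$ an unlucky step can destroy the average sign. The proof of part (a) shows that the filter recovers unaided: sampling noise creates an imbalance of order $N^{-1/2}$, which cancellation amplifies. The negative sign may be the one that prevails, but this does not affect the ratio $\pi_t^N$.

### 3.2. A self-tuning filter

One attraction of the Wald rule is that it needs no bounds. We can retain this feature by setting
$$\theta_i=1-|\sigma_{i-1}|,\qquad k_i=1+\big\lfloor\log\min(N,\,1/|\sigma_{i-1}|)\big\rfloor.\tag{3}$$
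Until a negative weight appears, this is the ordinary RWPF.

**Theorem 3.** Assume condition 1, fix any data sequence and use rule (3). There are constants $C$ and $N_0$, depending only on $a$, $b$ and $q_-$, such that the following hold for all $N\ge N_0$ and $t\ge1$.

(a) The expected number of random weights simulated per particle at time $t$ is at most $C$.

(b) For all $R>0$, $\;P(N^{1/2}\mathcal E_t>R)\le C/R^2+C/\log(N)$.

(c) The estimator $\gamma_t^N(1)$ is unbiased, and $\;\mathrm{var}\{\gamma_t^N(1)/\gamma_t(1)\}\le(1+C/N)^{t+1}-1$.

The proof is given in Appendices B and D.

By part (c), a number of particles proportional to $t$ controls the relative variance of the likelihood estimate. The estimate can be negative, with probability at most this variance. It is therefore suitable for the sign-corrected Markov chain Monte Carlo method of Lyne *et al.* (2015).

## 4. Illustration of the results

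### 4.1. Example 1: multiplicative noise

Suppose that $Q_i(x,x')=g_i(x')$ and $\mathcal W_i=g_i(x')\,\omega$, where $\omega$ has mean 1 and finite variance. Take $k=1$ and let $\omega'$ be an independent copy of $\omega$. Under conditions 1 and 2, equation (1) gives
$$\chi=\log\left\{E|\omega|-\tfrac12\theta\,E\min(|\omega|,|\omega'|)\right\}.$$
For instance, let $\omega=\pm1/(1-2p)$, with the minus sign having probability $p<\frac12$. Then $\chi=\log\{(1-\theta/2)/(1-2p)\}$, so the filter is stable for $\theta>4p$ and breaks down for $\theta<4p$. Any proportion of negative weights below a quarter can be tolerated without replication.

### 4.2. Example 2: a diffusion observed at high frequency

Consider the model of Fearnhead *et al.* (2010) with unit diffusion matrix,
$$\mathrm dZ_v=-\tfrac12\nabla A(Z_v)\,\mathrm dv+\mathrm dB_v,\qquad Z=(Y,X).$$
We take $Y\in\mathbb R^{d_1}$ and let the hidden component $X$ lie on the unit torus of dimension $d_2$, with $\nu$ uniform. We assume that $A$ is twice continuously differentiable and that $Z$ does not explode. The filtering times are $i\Delta$, and $Y$ is observed at $n$ equally spaced times in each filtering interval. Put
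$$\phi=\tfrac18|\nabla A|^2-\tfrac14\mathrm{tr}(\nabla^2A),\qquad \tilde A(y,x)=A(y,x)-A(y,0).$$

Let $\mathcal G(x,x')$ be the transition density of Brownian motion on the torus over time $\Delta$, and let $\bar y$ interpolate the data linearly. On the $i$th interval let $(Y,X)$ now denote Brownian motion, conditioned on the data and on $X$ having end points $x$ and $x'$. Put $\tilde\phi_v=\phi(Y_v,X_v)-\phi(\bar y_v,0)$ and
$$\mathcal W_i(x,x')=\mathcal G(x,x')\exp\left[-\tfrac12\{\tilde A(y_{i\Delta},x')-\tilde A(y_{(i-1)\Delta},x)\}\right]\prod_\psi\left(1-\frac{\tilde\phi_\psi}{\lambda}\right),\tag{4}$$
where $\psi$ runs over an independent Poisson process of rate $\lambda$ on the interval.

The product has conditional mean $\exp(-\int\tilde\phi_v\,\mathrm dv)$. By Girsanov's formula, as in theorem 3 of Fearnhead *et al.* (2010), $E(\mathcal W_i)$ is therefore the filtering kernel up to a factor that depends only on the data. Each weight requires the path at $\lambda\Delta$ times on average, whatever the value of $n$. Their construction is what makes a second parent possible here, since it gives a weight between any two states over an interval that does not shrink as $n$ grows.

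**Proposition 2.** Suppose that $\tilde A$ is bounded, that $\phi$ is Lipschitz with constant $\Lambda$ and that $\lambda>2\Lambda^2\Delta^2$.

(a) With $q_i=\mathcal G$, condition 1 holds with constants that depend neither on the data nor on $n$.

(b) Suppose also that $\phi(y,x)\ge c|y|-C$ for some $c>0$ and $C$. Fix the data, $n$ and $i$. Give each of $N$ particles an independent sequence of copies of weight (4), and let $K$ be the first time at which all $N$ partial sums are non-negative. Then, for every $\delta\in(0,1)$, $P(K\le N^{1-\delta})\to0$ as $N\to\infty$, uniformly in the end points of the particles.

Appendix E contains the proof. One potential that satisfies all the assumptions is $A(y,x)=(1+y^2)^{3/4}+\exp(-y^2)\cos(2\pi x)$.

By theorem 3, the expected cost of a step of the self-tuning filter is $O(N)$, uniformly in time and in the frequency of the data. Under the assumptions of part (b), the Wald rule simulates at least $N^{2-\delta}$ weights with probability tending to 1. This does not contradict the logarithmic bound of Fearnhead *et al.* (2010), because weight (4) has a polynomial left tail and so fails their moment condition. The statement is asymptotic, and the tail is very light at first when $n$ or $\lambda$ is large.

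## 5. Discussion

Under condition 1, stability does not require every weight to be positive. It is enough that cancellation removes absolute mass faster than negative weights create it. Like the Wald rule, our filter treats the random weight as a black box. When $\phi$ can be bounded over boxes, the construction of Fearnhead *et al.* (2008) gives positive weights directly and remains an alternative.

The main restriction is strong mixing, which in practice means a compact hidden state. It excludes the Ornstein–Uhlenbeck and double-well examples of Fearnhead *et al.* (2010). Cancellation also relies on overlap between the kernels of two randomly chosen parents, so our constants deteriorate in high dimensions and over short filtering intervals. Choosing the second parent close to the first may help, but we have not analysed this. We make no claim about the critical case $\chi=0$.

## Appendix A: Proofs of theorem 1 and proposition 1

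Throughout Appendices A–D, $c$ and $C$ are positive constants which may change from line to line. They depend only on $a$, $b$ and $q_-$ and on the numbers $r_1$ and $r$ introduced in Appendix B. The symbol $\asymp$ means equality up to such factors.

### A.1. Proof of theorem 1

Let $\varphi$ be the identity or the absolute value. Given $M$ and the parents, the proposal density cancels, so
$$E\{\varphi(w)f(x)\}=M^{-1}\int E\Big\{\varphi\Big(\sum_l\varepsilon_l\overline{\mathcal W}_l\Big)\Big\}f\,\mathrm d\nu.$$
The identity gives the first formula. For the absolute value use
$$|y+y'|=|y|+|y'|-\int_0^\infty\{1-\mathrm{sgn}(y)\,\mathrm{sgn}(y')\}\,\mathbb 1(|y|>u)\,\mathbb 1(|y'|>u)\,\mathrm du.$$
For fixed $x'$, and with the parents random, the variables $y=\varepsilon_l\overline{\mathcal W}_l$ are independent and identically distributed. They satisfy $P(|y|>u)=\alpha_{i-1}(G_i)$ and $E\{\mathrm{sgn}(y)\mathbb 1(|y|>u)\}=\mu_{i-1}(D_i)$. This proves equation (2).

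Since $|\mu_{i-1}(D_i)|\le\alpha_{i-1}(G_i)\le1$ and $a\le\int G_i\,\mathrm du\le b$, we have $a/2\le\beta_i\le b$. Next, $E(w^2)$ is an average of integrals $\int E\{(\sum\varepsilon_l\overline{\mathcal W}_l)^2\}/(M\sum q_i)\,\mathrm d\nu$, each at most $b^2/q_-$. Finally, the first formula shows that $\gamma_i^N$ has conditional mean $\gamma_{i-1}^NQ_i$, which gives unbiasedness.

### A.2. Properties of $F_i$

The function $g-\theta g^2/(2y)$ is non-decreasing in both $g$ and $y$ on $0\le g\le y$. Hence $F_i$ is order preserving. It is also homogeneous of degree 1, and $a\,\alpha(1)/2\le F_i(\alpha)\le b\,\alpha(1)$. It follows that
$$\Phi_{s,t}(\alpha)\asymp\alpha(1)\,\Phi_{s,t}(\nu).\tag{5}$$

Suppose that $\alpha(1)\asymp\alpha'(1)\asymp1$. Since $\int G_i\,\mathrm du\le b$, equation (1) gives $\sup_{x'}|F_i(\alpha)-F_i(\alpha')|\le C\|\alpha-\alpha'\|_{\rm TV}$. Hence $F_i(\alpha)\le(1+C\|\alpha-\alpha'\|_{\rm TV})F_i(\alpha')$. Order preservation and homogeneity now give, for all $s\le t$,
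$$|\log\Phi_{s,t}(\alpha)-\log\Phi_{s,t}(\alpha')|\le C\|\alpha-\alpha'\|_{\rm TV}.\tag{6}$$

### A.3. Proof of proposition 1

(a) Expression (5) and its analogue for $Q_{s,t}$ give $|L_{s,t}-L_{s,l}-L_{l,t}|\le C$ for $s\le l\le t$. Also $|L_{s,t}|\le C(t-s)$. Thus $L_{s,t}+C$ is a stationary, integrable, subadditive array. The subadditive ergodic theorem (Kingman, 1968), applied in each direction of time, shows that both ratios converge to $\lim E(L_{0,t})/t$.

(b) Fix a probability measure $\alpha$ and a point $x'$. Put $I_1=\int\alpha(G_i)\,\mathrm du$ and $I_2=\int\alpha(G_i)^2\,\mathrm du$, so that $F_i(\alpha)(x')=I_1-\theta I_2/2$. A variable $V$ with survival function $\alpha(G_i)$ has mean $I_1\ge a$ and second moment at most $b^2$. For any $y>0$,
$$I_1\le(yI_2)^{1/2}+E(V-y)^+\le(yI_2)^{1/2}+b^2/(4y).$$
Taking $y=b^2/(2I_1)$ gives $I_1a^2/(2b^2)\le I_2\le I_1$. The derivative of $\log F_i(\alpha)(x')$ in $\theta$ therefore lies between $-1$ and $-a^2/(4b^2)$. These bounds pass through compositions by order preservation and homogeneity.

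(c) Put $R_i=E|\overline{\mathcal W}|/Q_i\ge1$. The inequality $\overline{\mathcal W}^-\le(\overline{\mathcal W}-Q_i)^2/(4Q_i)$ gives $R_i\le1+b^2/(2ka^2)$, and hence the bounds on $\chi(0,k)$. Together with the proof of part (b), it also gives
$$F_i(\alpha)\le\exp\left(\frac{b^2}{2ka^2}-\frac{\theta a^2}{4b^2}\right)\alpha Q_i.\tag{7}$$

When $\theta=0$, $\exp(L_{0,t})$ is the mean of $\prod_iR_i(x_{i-1},x_i)$ under the path law proportional to $\nu(\mathrm dx_0)\prod_iQ_i(x_{i-1},x_i)\nu(\mathrm dx_i)$. Under this law each consecutive pair has density at least $(a/b)^3$. By Jensen's inequality,
$$\chi(0,k)\ge(a/b)^3\,E\iint\log(R_1)\,\mathrm d\nu\,\mathrm d\nu.$$
Finally $R_1>1$ wherever $P(\mathcal W_1<0)>0$, because all $k$ copies can then be negative.

## Appendix B: Estimates for the particle system

Here the data and a terminal time $t$ are fixed, $\mathcal F_i$ is the history of the algorithm, and $N$ exceeds a sufficiently large constant. We treat two cases together. In the *fixed* case $(\theta_i,k_i)=(\theta,k)$. In the *tuned* case we use rule (3) and adopt the conventions
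$$k_0=\lceil8(b/a)^4\rceil,\qquad\chi=-a^2/(16b^2),\qquad L_{n,l}=(l-n)\chi,$$
with $F_i$ and $D_i$ computed from $(\theta,k)=(\frac12,k_0)$. Inequality (7) then gives $F_i(\alpha)\le e^\chi\alpha Q_i$. In both cases $\beta_i$ refers to the parameters actually used.

### B.1. A linear decomposition

For $l\le t$ put $h_l=Q_{l,t}1/z_{l,t}$ and $\ell_l=z_{l-1,t}/z_{l,t}$. Then
$$h_t=1,\quad\nu(h_l)=1,\quad a/b\le h_l\le b/a,\quad a\le\ell_l\le b,\quad Q_lh_l=\ell_lh_{l-1}.$$
Also $\ell_{n+1}\cdots\ell_l\asymp z_{n,l}$. Write $\bar Q_{n,l}=Q_{n,l}/(\ell_{n+1}\cdots\ell_l)$.

For a bounded function $g$ with values in a Hilbert space, regarded as a function at time $l$, put $g^\circ=g-h_l\,\pi_l(g)/\pi_l(h_l)$. With $\rho=1-a/(2b)$ we have
$$\|\bar Q_{n,l}\,g^\circ\|_\infty\le C\rho^{l-n}\|g\|_\infty,\qquad0\le n\le l.\tag{8}$$
Indeed, the Markov kernels $Q_i(x,x')h_i(x')/\{\ell_ih_{i-1}(x)\}$ are bounded below by $(a/b)h_i(x')$, so each contracts the diameter of the range of a function by the factor $\rho$. Their product maps $g^\circ/h_l$ to $\bar Q_{n,l}g^\circ/h_n$, which integrates to 0 against $h_n\pi_n$.

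Define the random signed measures
$$\xi_i=N^{1/2}(m_i\mu_i-\mu_{i-1}Q_i),\qquad\zeta_i=N^{1/2}(m_i\alpha_i-\beta_i).$$
By theorem 1, given $\mathcal F_{i-1}$, both $\xi_i(g)$ and $\zeta_i(g)$ have mean 0 and second moment at most $C\|g\|_\infty^2$.

For a starting time $s$, put $\Gamma_l=\prod_{i=s+1}^lm_i/\ell_i$. Induction on $l$ gives
$$\Gamma_l\,\mu_l(g)=\mu_s(\bar Q_{s,l}g)+N^{-1/2}\sum_{i=s+1}^l\Gamma_{i-1}\,\ell_i^{-1}\,\xi_i(\bar Q_{i,l}g).\tag{9}$$
In particular $U_l=\Gamma_l\,\mu_l(h_l)$ is a martingale, with increments $N^{-1/2}\Gamma_{i-1}\ell_i^{-1}\xi_i(h_i)$.

Let $\Psi_l(x)=(1,D_{l+1}(x,\cdot,\cdot))$, which is a bounded function with values in $\mathbb R\times L^2(\nu\otimes\mathrm du)$. Put $S_l=\|\mu_l(\Psi_l)\|$, so that $|\sigma_l|\le S_l\le C$. Splitting $\Psi_l$ into $\Psi_l^\circ$ and a multiple of $h_l$, expressions (8) and (9) give
$$\Gamma_lS_l\le C|U_l|+C\rho^{l-s}+CN^{-1/2}\sum_{i=s+1}^l\Gamma_{i-1}\|\xi_i(\bar Q_{i,l}\Psi_l^\circ)\|.\tag{10}$$

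### B.2. Growth of the absolute mass

Fix a window $[t_0,t]$, with $t_0\ge0$, of length at most $N^{1/10}$. In the tuned case put $\Theta_i=(1,h_i)$. In the fixed case append to $\Theta_i(x)$ the two components
$$\textstyle\int G_{i+1}(x,\cdot,u)\,\mathrm du\in L^2(\nu),\qquad G_{i+1}(x,\cdot,\cdot)\in L^2(\nu\otimes\mathrm du).$$
Let $\Omega$ be the event that, for all $t_0<i\le l\le t$,
$$\|\xi_i(\bar Q_{i,l}\Psi_l^\circ)\|\le N^{1/4}\rho^{l-i},\qquad\|\zeta_i(\Theta_i)\|\le N^{1/4}.$$
Chebyshev's inequality gives $P(\Omega^c)\le CN^{-3/10}$. On $\Omega$ we have $a/4\le m_i\le2b$ for $t_0<i\le t$.

**Lemma 1.** On $\Omega$, for $t_0\le s\le n\le l\le t$,
$$\log(\Gamma_l/\Gamma_n)\le L_{n,l}+C+C\sum_{n<i<l}S_i^2.$$
In the fixed case we also have $\log(\Gamma_l/\Gamma_n)\ge L_{n,l}-C$.

*Proof.* We may assume that $n<l$. Note that $(l-n)N^{-1/4}\le1$.

In the fixed case let $n<i<l$. By equation (2), $m_i\beta_{i+1}$ equals $F_{i+1}(m_i\alpha_i)$ plus a non-negative function of mass at most $CS_i^2$. The bound on $\zeta_i(\Theta_i)$, equation (1) and the Cauchy–Schwarz inequality give
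$$\|F_{i+1}(m_i\alpha_i)-F_{i+1}(\beta_i)\|_{L^1(\nu)}\le CN^{-1/4}.$$
Apply $\log\Phi_{i+1,l}$ and use inequality (6) and order preservation to obtain
$$-CN^{-1/4}\le\log(m_i)+\log\Phi_{i+1,l}(\beta_{i+1})-\log\Phi_{i,l}(\beta_i)\le CN^{-1/4}+CS_i^2.$$
Now sum over $i$. The boundary terms satisfy $\Phi_{l,l}(\beta_l)\asymp1\asymp m_l$ and $\Phi_{n+1,l}(\beta_{n+1})\asymp\Phi_{n,l}(\nu)$. Since $\ell_{n+1}\cdots\ell_l\asymp z_{n,l}$, both bounds follow.

In the tuned case we claim that, whether or not $\Omega$ occurs,
$$\nu(\beta_{i+1}h_{i+1})\le e^\chi\ell_{i+1}\,\alpha_i(h_i)+CS_i^2.\tag{11}$$
If $|\sigma_i|>e^{-k_0}$ this holds because $\beta_{i+1}\le b$ and $S_i\ge|\sigma_i|$. Otherwise $\theta_{i+1}\ge\frac12$ and $k_{i+1}\ge k_0$. The density
$$\beta_{i+1}=(1-\theta)E|\overline{\mathcal W}_1|+\tfrac12\theta\,E|\varepsilon_1\overline{\mathcal W}_1+\varepsilon_2\overline{\mathcal W}_2|$$
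is non-increasing in $\theta$ by the triangle inequality, and in $k$ by Jensen's inequality. It is therefore at most its value at $(\frac12,k_0)$, and inequality (11) follows from expressions (2) and (7).

On $\Omega$, since $\alpha_i(h_i)\asymp1$, we deduce that
$$(m_{i+1}/\ell_{i+1})\,\alpha_{i+1}(h_{i+1})\le e^\chi\alpha_i(h_i)(1+CS_i^2+CN^{-1/4}).$$
Multiply over $n\le i<l$ and use $S_n\le C$. ∎

### B.3. Propagation from a given time

Choose $r>r_1>\max(\rho,e^\chi)$ and define
$$H_l=\sup_{n\le l}\{\exp(L_{n,l})\,r_1^{\,n-l}\}\ge1,\qquad H^*=\max_{t_0\le l\le t}H_l,\qquad d_l=|U_s|+r^{l-s}.$$
In the tuned case $H_l=1$.

**Lemma 2.** Suppose that $H^*\le N^{1/10}$, and let $t_0\le s\le t$. There is an event $\Omega_s$ such that, on $\{U_s\ne0\}$,
$$P(\Omega\setminus\Omega_s\mid\mathcal F_s)\le\frac{C}{NU_s^2}\sum_{l=s}^{t-1}H_l^2d_l^2,\tag{12}$$
$$E(\mathcal E_t^2\mathbb 1_{\Omega_s}\mid\mathcal F_s)\le\frac{C}{U_s^2}\left\{\mu_s(\bar Q_{s,t}f^\circ)^2+\frac1N\sum_{l=s}^{t-1}\rho^{2(t-l)}H_l^2d_l^2\right\},\tag{13}$$
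where $f^\circ=f-\pi_t(f)$. Moreover $|\sigma_t|\ge c|U_s|/(H_td_t)$ on $\Omega_s$.

*Proof.* We first show that there is a constant $C_1\ge1$ with the following property. On $\Omega$, if $|U_n|\le2|U_s|$ for all $s\le n<l$, then
$$\Gamma_l\le C_1H_ld_l.\tag{14}$$
We use induction on $l$, the case $l=s$ being clear.

Choose $\delta>0$ such that $C\delta^2\le\log(r/r_1)$, with $C$ as in lemma 1. Let $n$ be the last time in $(s,l)$ with $S_n>\delta$, or $n=s$ if there is none. Lemma 1 gives $\Gamma_l\le CH_lr^{l-n}\Gamma_n$.

If $n=s$ then $\Gamma_n=1\le d_n$. Otherwise inequality (10) and the induction hypothesis give
$$\delta\,\Gamma_n\le Cd_n+CN^{-1/4}C_1H^*\sum_{i=s+1}^n\rho^{n-i}d_{i-1}\le Cd_n(1+C_1N^{-3/20}),$$
because $\rho<\min(1,r)$. For large $N$ we thus have $\Gamma_n\le Cd_n$, with $C$ independent of $C_1$. Finally $r^{l-n}d_n\le Cd_l$. This is immediate if $r\le1$, and it follows from $|U_s|\le b/a$ if $r>1$. This proves inequality (14) for a suitable $C_1$.

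Let $\tau$ be the first $l\in[s,t]$ at which either $|U_l-U_s|>|U_s|/2$ or inequality (14) fails, with $\tau=\infty$ if there is none. Put $\Omega_s=\{\tau=\infty\}$. By what we have just shown, on $\Omega\setminus\Omega_s$ we have $|U_\tau-U_s|>|U_s|/2$. Chebyshev's inequality for the martingale stopped at $\tau$ gives inequality (12).

On $\Omega_s$ we have $|U_t|\ge|U_s|/2$ and $U_t=\Gamma_t\sigma_t$, which gives the bound on $\sigma_t$. Also $\mathcal E_t=|\Gamma_t\mu_t(f^\circ)/U_t|$. Expand the numerator by equation (9), stop the sum at $\tau$ and use inequality (8) and the orthogonality of martingale increments. This gives inequality (13). ∎

### B.4. Sampling noise

**Lemma 3.** Let $u_1,\dots,u_N$ be independent and identically distributed, with $E|u_1|\ge c_0>0$ and $E(u_1^2)\le C_0$. There is a constant $C'$, depending only on $c_0$ and $C_0$, such that for all $R>0$
$$P\Big(\Big|\sum_ju_j\Big|\le RN^{1/2}\Big)^2\le P(|\mathcal N|\le C'R)+C'N^{-1/2},$$
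where $\mathcal N$ is standard normal.

*Proof.* Suppose that $|E(u_1)|>c_0/2$. The bound follows from Chebyshev's inequality if $R\le c_0N^{1/2}/4$. For larger $R$ its right-hand side exceeds 1 when $C'$ is large.

Otherwise let $v_j=u_j-u_j'$, where the $u_j'$ are independent copies. The left-hand side is at most $P(|\sum v_j|\le2RN^{1/2})$. We have $E|v_j|\ge E|u_j-E(u_j)|\ge c_0/2$ and $E(v_j^2)\le2C_0$. Hence $|v_j|\in[c_0/8,\,16C_0/c_0]$ with probability at least some $p>0$ that depends only on $c_0$ and $C_0$. Except with probability $O(1/N)$, this holds for at least $pN/2$ indices.

Condition on all the $|v_j|$ and on the signs at the other indices. The remaining signs are independent and symmetric. The Berry–Esseen theorem approximates the law of their weighted sum by a normal law, with variance of order $N$, to within $O(N^{-1/2})$. A centred normal law gives the greatest mass to centred intervals, and the bound follows. ∎

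Apply lemma 3, given $\mathcal F_{i-1}$, to $u_j=w_i^{(j)}h_i(x_i^{(j)})$, for which $E|u_j|=\nu(\beta_ih_i)\ge a/2$. We obtain
$$P\{|m_i\,\mu_i(h_i)|>2bRN^{-1/2}\mid\mathcal F_{i-1}\}\ge\tfrac12P(|\mathcal N|>CR)-CN^{-1/2}.\tag{15}$$
On $\Omega$ this event implies that $|\mu_i(h_i)|>RN^{-1/2}$.

## Appendix C: Proof of theorem 2

By proposition 1(a), the stationary sequence $H_l$ is almost surely finite. Since $|L_{n,l+1}-L_{n,l}|\le C$, the increments of $\log(H_l)$ are bounded. By the ergodic theorem $\log(H_l)/l$ converges as $l\to\pm\infty$, and stationarity forces the limit to be 0.

Consequently, for windows of length $O\{\log(N)\}$, we have $\log(H^*)/\log(N)\to0$ in probability, uniformly in $t$. We may therefore work on the event $H^*\le N^{1/10}$, and apply Appendix B conditionally on the data.

(a) Take $r<1$ and $T=\lceil\log(N)/\log(1/r)\rceil$, so that $r^T\le1/N$. The sequences
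$$V_s=\sum_{l\ge s}r^{2(l-s)}H_l^2,\qquad V_t'=\sum_{l\le t}\rho^{2(t-l)}H_l^2$$
are stationary and almost surely finite. Fix $v$ with $P(V_0\le v)>0$, and fix $R\ge1$.

Suppose first that $t\ge2T$, and take $t_0=t-2T$. Let $s$ be the first time in $(t_0,t-T]$ at which $V_s\le v$ and $|\mu_s(h_s)|>RN^{-1/2}$. Given the data, this is a stopping time. By the ergodic theorem, the number of times in this range with $V_s\le v$ tends to infinity in probability. Inequality (15) therefore shows that $s$ exists with probability tending to 1, uniformly in $t$.

Since $U_s=\mu_s(h_s)$, the right-hand side of inequality (12) is at most
$$CT(H^*)^2/N+Cv/R^2.$$
By inequality (8), the right-hand side of inequality (13), multiplied by $N$, is at most
$$C\{N^2\rho^{2T}+V_t'+Nr^{2T}(H^*)^2\}\le C(1+V_t').$$
Hence, outside an event of probability $Cv/R^2+o(1)$, the variable $N\mathcal E_t^2$ has conditional mean at most $C(1+V_t')$.

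If $t<2T$, take $s=t_0=0$. Then $U_0\ge a/b$ and $d_l\le C$. Also $E\{\mu_0(\bar Q_{0,t}f^\circ)^2\}\le C/N$, because the initial particles are drawn independently from $\pi_0$ and $\pi_0(\bar Q_{0,t}f^\circ)=0$. Lemma 2 gives the same conclusion.

The law of $V_t'$ does not depend on $t$, and $R$ is arbitrary. Markov's inequality completes the proof of part (a).

(b) Choose $r>e^\chi$ with $r^{2(1-\eta)t_N}\le N^{1-\eta/2}$, and take $s=t_0=0$. As in the last case, the right-hand sides of inequalities (12) and (13) have means, given the data, of at most
$$C(H^*)^2r^{2t}/N\le C(H^*)^2N^{-\eta/2}.$$
This tends to 0 in probability, uniformly in $t\le(1-\eta)t_N$.

(c) Let $T=\lceil(1+\eta)t_N\rceil$ and $s=t_0=t-T$. On $\Omega$ the lower bound in lemma 1 gives $\Gamma_l/\Gamma_t\le C\exp(-L_{l,t})$. Since $\sigma_t=U_t/\Gamma_t$,
$$N^{1/2}|\sigma_t|\le CN^{1/2}\exp(-L_{t-T,t})+C\sum_{i=s+1}^t\exp(-L_{i-1,t})\,|\xi_i(h_i)|.$$
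The first term tends to 0 in probability by proposition 1(a). Given the data, the second has mean at most $C\sum_{l<t}\exp(-L_{l,t})$, which is stationary and almost surely finite. Thus $N^{1/2}m_t\sigma_t$ is bounded in probability as $N\to\infty$, uniformly in $t\ge T$.

Now apply lemma 3 to $u_j=w_t^{(j)}f^\circ(x_t^{(j)})$, for which $E|u_j|\ge(a/2)\inf_y\nu(|f-y|)>0$. It gives
$$\lim_{\delta\to0}\ \limsup_{N\to\infty}\ \sup_tP\{N^{1/2}|m_t\,\mu_t(f^\circ)|\le\delta\}=0.$$
On $\Omega$ we have $\mathcal E_t=|m_t\mu_t(f^\circ)|/|m_t\sigma_t|$ whenever $\sigma_t\ne0$, and the result follows.

## Appendix D: Proof of theorem 3

Choose $r<1$ and $r_1$ depending only on $a$ and $b$, and recall that $H_l=1$. Put $T=\lfloor N^{1/10}/2\rfloor$, so that $r^T\le1/N$ for large $N$. Put $R_N^2=c\log(N)$, with $c$ so small that the right-hand side of inequality (15) at $R=R_N$ exceeds $N^{-1/20}$.

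If $t\ge2T$, take $t_0=t-2T$, and let $s$ be the first time in $(t_0,t-T]$ with $|\mu_s(h_s)|>R_NN^{-1/2}$. It exists except with probability $\exp(-TN^{-1/20})+P(\Omega^c)$. If $t<2T$, take $s=t_0=0$.

In both cases, as in Appendix C, the right-hand side of inequality (12) is at most $C(T/N+R_N^{-2})$, and that of inequality (13) has mean at most $C/N$. Also $d_t\le C|U_s|$. Hence there is an event of probability at least $1-C/\log(N)$ on which $|\sigma_t|\ge c$, and over which the integral of $N\mathcal E_t^2$ is at most $C$.

Part (b) follows from Markov's inequality. On this event $k_{t+1}\le C$, and always $k_{t+1}\le1+\log(N)$. Since $k_1=1$ and each particle uses at most $2k_i$ random weights, part (a) follows.

For part (c), unbiasedness is contained in theorem 1. Take $s=0$ and put $J_l=\Gamma_l\,\alpha_l(h_l)$, so that $J_l\asymp\Gamma_l$. Write $\|\cdot\|_2$ for the $L^2$-norm; all the norms below are finite by theorem 1. Inequality (11), the moment bound for $\zeta_{l+1}$ and $S_l\le C$ give
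$$\|J_{l+1}\|_2\le(e^\chi+CN^{-1/2})\|J_l\|_2+C\|\Gamma_lS_l\|_2.$$
Expressions (8) and (10) give
$$\|\Gamma_lS_l\|_2\le C\|U_l\|_2+C+CN^{-1/2}\max_{i\le l}\|J_i\|_2.$$
The norms $\|U_l\|_2$ are non-decreasing and at least $a/b$. Since $e^\chi<1$, for large $N$ the two inequalities imply that $\max_{i\le l}\|J_i\|_2\le C\|U_l\|_2$. Therefore
$$E(U_{l+1}^2)\le E(U_l^2)+CN^{-1}E(\Gamma_l^2)\le(1+C/N)\,E(U_l^2).$$
Also $E(U_0^2)\le(1+C/N)\{E(U_0)\}^2$. Finally $U_t/E(U_0)=\gamma_t^N(1)/\gamma_t(1)$, which completes the proof.

## Appendix E: Proof of proposition 2

(a) The factors before the product in equation (4) are bounded above and away from 0, and $\mathcal G$ is bounded away from 0. We have
$$|\tilde\phi_v|\le\Lambda(|Y_v-\bar y_v|+d_2^{1/2}).$$
The coordinates of $Y_v-\bar y_v$ are independent centred Gaussian variables with variance at most $\Delta/4$, whatever the data and $n$. Jensen's inequality thus bounds $E\exp(-\int\tilde\phi_v\,\mathrm dv)$ away from 0.

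Given the path, the second moment of the product is
$$\exp\int(\tilde\phi_v^2/\lambda-2\tilde\phi_v)\,\mathrm dv\le\exp\int(\lambda+2\tilde\phi_v^2/\lambda)\,\mathrm dv.$$
By Jensen's inequality in $v$, the mean of the right-hand side is at most
$$\exp(\lambda\Delta+4\Lambda^2d_2\Delta/\lambda)\,(1-2\Lambda^2\Delta^2/\lambda)^{-d_1/2}.$$

(b) Constants may now depend on the model, $\lambda$, $n$, $i$ and the data, but not on $x$ or $x'$. Let $I$ be the middle third of one observation interval within the $i$th filtering interval, and let $p$ be a large odd integer.

By the Cameron–Martin formula, $|Y_v|\ge p^{1/2}$ throughout $I$ with probability at least $e^{-Cp}$. Independently, the Poisson process consists of exactly $p$ points, all in $I$, with probability at least $e^{-Cp}p^{-p}$. When both events occur, every factor in the product is at most $-cp^{1/2}$, so $\mathcal W_i\le-e^{-Cp}p^{p/2}$. It follows that
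$$P(\mathcal W_i\le-y)\ge c_\delta\,y^{-2-\delta}\qquad\text{for all }y\ge2b.$$

Consider $l$ copies of $\mathcal W_i$. Their sum is negative if one copy is at most $-2bl$ and the absolute values of the others sum to less than $2bl$. These $l$ events are disjoint. By Markov's inequality, each has probability at least $P(\mathcal W_i\le-2bl)/2$. The sum is therefore negative with probability at least $c\,l^{-1-\delta}$.

By independence across the particles,
$$P(K\le N^{1-\delta})\le\sum_{l\le N^{1-\delta}}\exp(-cNl^{-1-\delta})\le N\exp(-cN^{\delta^2})\to0.$$

## References

Arnow, D. M., Kalos, M. H., Lee, M. A. and Schmidt, K. E. (1982) Green's function Monte Carlo for few fermion problems. *J. Chem. Phys.*, **77**, 5562–5572.

Belanger, H., Mancusi, D. and Zoia, A. (2021) Exact weight cancellation in Monte Carlo eigenvalue transport problems. *Phys. Rev.* E, **104**, 015306.

Booth, G. H., Thom, A. J. W. and Alavi, A. (2009) Fermion Monte Carlo without fixed nodes: a game of life, death, and annihilation in Slater determinant space. *J. Chem. Phys.*, **131**, 054106.

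Cérou, F., Del Moral, P. and Guyader, A. (2011) A nonasymptotic theorem for unnormalized Feynman–Kac particle models. *Ann. Inst. H. Poincaré Probab. Statist.*, **47**, 629–649.

Crucinio, F. R. and Johansen, A. M. (2023) Properties of marginal sequential Monte Carlo methods. *Statist. Probab. Lett.*, **203**, 109914.

Del Moral, P. (2004) *Feynman–Kac Formulae: Genealogical and Interacting Particle Systems with Applications*. New York: Springer.

Fearnhead, P., Papaspiliopoulos, O. and Roberts, G. O. (2008) Particle filters for partially observed diffusions. *J. R. Statist. Soc.* B, **70**, 755–777.

Fearnhead, P., Papaspiliopoulos, O., Roberts, G. O. and Stuart, A. (2010) Random-weight particle filtering of continuous time processes. *J. R. Statist. Soc.* B, **72**, 497–512.

Jacob, P. E. and Thiery, A. H. (2015) On nonnegative unbiased estimators. *Ann. Statist.*, **43**, 769–784.

Jin, R., Singh, S. S. and Chopin, N. (2022) De-biasing particle filtering for a continuous time hidden Markov model with a Cox process observation model. *Preprint arXiv:2206.10478*.

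Kingman, J. F. C. (1968) The ergodic theory of subadditive stochastic processes. *J. R. Statist. Soc.* B, **30**, 499–510.

Klaas, M., de Freitas, N. and Doucet, A. (2005) Toward practical $N^2$ Monte Carlo: the marginal particle filter. In *Proc. 21st Conf. Uncertainty in Artificial Intelligence*, pp. 308–315.

Lin, M. T., Zhang, J. L., Cheng, Q. and Chen, R. (2005) Independent particle filters. *J. Am. Statist. Ass.*, **100**, 1412–1421.

Lyne, A.-M., Girolami, M., Atchadé, Y., Strathmann, H. and Simpson, D. (2015) On Russian roulette estimates for Bayesian inference with doubly-intractable likelihoods. *Statist. Sci.*, **30**, 443–467.

Makur, A., Mossel, E. and Polyanskiy, Y. (2020) Broadcasting on random directed acyclic graphs. *IEEE Trans. Inform. Theory*, **66**, 780–812.

von Neumann, J. (1956) Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies* (eds C. E. Shannon and J. McCarthy), pp. 43–98. Princeton: Princeton University Press.

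Olsson, J. and Westerborn, J. (2017) Efficient particle-based online smoothing in general hidden Markov models: the PaRIS algorithm. *Bernoulli*, **23**, 1951–1996.

Rousset, M. and Doucet, A. (2006) Discussion on 'Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes' (by A. Beskos, O. Papaspiliopoulos, G. O. Roberts and P. Fearnhead). *J. R. Statist. Soc.* B, **68**, 375–376.

Spencer, J. S., Blunt, N. S. and Foulkes, W. M. C. (2012) The sign problem and population dynamics in the full configuration interaction quantum Monte Carlo method. *J. Chem. Phys.*, **136**, 054110.
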